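# Sparse Iterative Solvers at the Scanning Bound in the I/O-Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bender, Brodal, Fagerberg, Jacob and Vicari showed that, in the semiring I/O-model, multiplying a sparse matrix by a vector can cost a sorting-like logarithmic factor more than reading the matrix, whatever its layout. Their motivation came from iterative methods, which use one matrix many times. We show that these applications need not pay this factor.

Any $N\times N$ matrix with $kN$ nonzeros can be laid out once, in $O(\log N)$ passes, so that the following bounds hold. Here $\varepsilon$ is the accuracy, $\kappa$ is the condition number, and a scan is $O(1+kN/B)$ I/Os.

- Positive definite systems take $O(\sqrt\kappa\log(1/\varepsilon))$ scans.
- Nonsingular systems and full-rank least squares take $O(\kappa\log(1/\varepsilon))$ scans.
- PageRank with teleportation probability $\gamma$ takes $O(\gamma^{-1}\log(1/\varepsilon))$ scans.
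- The largest eigenvalue of a symmetric matrix of norm at most 1 takes $O(\varepsilon^{-1/2}\log(N/\varepsilon))$ scans, with success probability $2/3$.

These are the standard worst-case iteration counts, at $O(1)$ scans per iteration. The algorithms are given bounds on the norm and the condition number, and they use bit operations on words of length at least logarithmic in $N$, $\kappa$, $1/\gamma$ and $1/\varepsilon$. They are cache-oblivious and need only a constant number of blocks of memory.

We also show that rescheduling alone cannot achieve this. For random sparsity patterns with $100\log N\le k\le N^{1/10}$ and memory size $M\le N^{1/10}$, evaluating $t\ge4$ dependent products term by term on indivisible numbers takes $\Omega(t\min\{kN,(kN/B)\log_M N\})$ I/Os, even with interleaving and recomputation. This is tight for tall caches.

## 1 Introduction

A sparse matrix is seldom multiplied by just one vector. Solvers for linear systems, least squares, eigenvalues and PageRank apply the same matrix to a long sequence of vectors, each depending on the previous product. On large inputs their cost is governed by the movement of data.

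We measure this cost in the I/O-model [1], which counts transfers of blocks of $B$ words between a disk and a memory of $M$ words. Bender, Brodal, Fagerberg, Jacob and Vicari [5] determined the cost of one product with an $N\times N$ matrix having $kN$ nonzeros. For $k\le N^{1/3}$ and the best layout of the matrix, the worst case is

$$\Theta\left(\min\left\{\frac{kN}{B}\left(1+\log_{M/B}\frac{N}{kM}\right),\ kN\right\}\right).\tag{1}$$

Their lower bound applies to programs that treat numbers as indivisible elements of a semiring. It holds even if the program is tailored to the *conformation* of the matrix, that is, to the positions of its nonzeros.

This leaves open the cost of the applications themselves. Must every iteration pay (1)? For meshes and similar graphs, several iterations can share one pass over the data [8, 17]. For general conformations, the best bound that we know of is the number of iterations times the cost of one product. The recent coded sorting algorithm of Li, Li and Liu [18] shrinks the sorting logarithm when memory holds few blocks, but not below $\log_M N$.

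We remove the logarithm for every conformation, and for every memory that holds a sufficiently large constant number of blocks.

**Results.** The upper bounds assume the word length and the one-time layout described in the abstract. A scan is at most $O(1+kN/B)$ I/Os, and less if the entries are short and the matrix is nearly dense.

- We solve $x=b+Ax$ in $O(\gamma^{-1}\log(1/\varepsilon))$ scans when the absolute column sums of $A$ are at most $1-\gamma$. This includes PageRank (Theorem 3).

- Given bounds on the norm and on $\kappa$, we solve positive definite systems in $O(\sqrt\kappa\log(1/\varepsilon))$ scans. We solve nonsingular systems and full-rank least-squares problems in $O(\kappa\log(1/\varepsilon))$ scans (Corollary 6). These are the worst-case iteration counts of conjugate gradients. Both follow from a deterministic algorithm for a class of smooth, strongly convex problems, which also contains regularized logistic regression (Theorem 5).

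- For a symmetric matrix of norm at most 1, we find a vector whose Rayleigh quotient is within $\varepsilon$ of the largest eigenvalue, with probability $2/3$, in $O(\varepsilon^{-1/2}\log(N/\varepsilon))$ scans (Theorem 8). For $\varepsilon\ge N^{-O(1)}$ this is the iteration count of the Lanczos method [16].

- We prove that programs evaluating the products term by term on indivisible numbers cannot amortize the logarithm. On a random conformation with $100\log N\le k\le N^{1/10}$ and $M\le N^{1/10}$, they need $\Omega(t\min\{kN,(kN/B)\log_MN\})$ I/Os for $t\ge4$ iterations (Theorem 11). For $M\ge B^2$, this is $t$ times (1).

Several ingredients have a history. Computing corrections in low precision is the idea behind iterative refinement [13]. Our layout is a variant of the wavelet matrix [7], which descends from Chazelle's range-searching structure [6]. We use it to route a whole vector instead of answering queries. Short integer codes for rounded vectors appear in [3], and feeding rounding errors back appears in [21].

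Distributed optimization has also shown that acceleration can survive compressed messages [12, 19, 22], and we do not claim that principle. Section 3.3 adapts it to a matrix whose inputs are rounded on both sides. Quantized eigenvector computation has been studied with gradient descent [2], whereas Section 3.4 needs the Lanczos rate from a random start.

**Map.** Section 2 defines the models. Section 3 presents the layout and the algorithms. Section 4 proves the lower bound. Appendix A treats finite precision and random graphs. Logarithms are binary, $0<\varepsilon\le 1/2$, and unmarked norms are Euclidean or spectral.

### 1.1 Roadmap of the Proofs

A product has two parts. Copies of the vector's coordinates travel from column order to row order, and then they are multiplied by the coefficients and summed. Only the first part is expensive, and the coefficients take no part in it.

The travel can be done in $\log(N/k)$ two-way splits, each controlled by one stored bit per nonzero. Suppose that each traveling coordinate has $O(1)$ bits. Then all the splits together touch $O(kN\log(2N/k))$ bits, which is just the size of the conformation. So we can multiply *exactly* by a *coarse* vector in $O(1)$ scans.

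It remains to design iterations that multiply only by coarse vectors and still converge at the usual rate. We keep vectors and their products in full precision, and change the vectors by coarse increments. For linear systems, a potential function shows that the rounding errors are absorbed. For eigenvalues, rounding could erase the tiny initial component along the top eigenvector. We therefore round at random and stop as soon as a certificate appears.

For the lower bound, expansion forces the iterations to proceed nearly in order, so the run contains $\Omega(t)$ disjoint windows. We encode the movement of data within one window and show that the encoding reveals a constant fraction of a random graph.

## 2 Model of Computation

Our algorithms run on the **word I/O-machine**. A word has $w$ bits, a block has $B$ words, and memory has $M\ge c_0B$ words for a constant $c_0$. Computation in memory is free and may manipulate bits. The algorithms do not know $M$ or $B$, and we assume optimal replacement, as in the cache-oblivious model [11].

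Numbers are stored in fixed point in $O(1)$ words. A quantity is **moderate** if it is at most $2^{cw}$ for a fixed constant $c$. We assume throughout that $N$, $\kappa$, $1/\gamma$ and $1/\varepsilon$ are moderate, and that input numbers are multiples of $2^{-cw}$ of moderate size. The constant $c_0$ and the constants in $O(\cdot)$ may depend on $c$.

A matrix has at most $N$ rows, at most $N$ columns and at most $kN$ nonzeros, where $N\ge 2$ and $1\le k\le N$ are integers. The nonzeros may be distributed arbitrarily. They are $\beta$-bit integers times a common power of two, with $\beta=O(w)$. We define

$$\mathrm{scan}=1+\frac{kN\,(\beta+\log(2N/k))+Nw}{Bw}=O\left(1+\frac{kN}{B}\right).$$

Up to a constant factor, the numerator is the number of bits needed to write down a worst-case matrix and one vector.

Our lower bound concerns **recurrence programs**. Let the conformation be the adjacency relation of a graph $G$. An **atom** fills one word and has a **label** $(v,\tau)$, consisting of a vertex $v$ and a **level** $\tau\in\{0,\dots,t\}$. For $\tau\ge1$, it represents a partial sum of $\sum_u a_{vu}x_{\tau-1}[u]$. It is **complete** if it contains a term for every neighbor $u$ of $v$, and it then represents $x_\tau[v]$. Atoms of level 0 are complete.

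Initially the disk holds any number of copies of the level-0 atoms, in any arrangement. In memory, a program may

- copy or delete an atom,
- add two atoms with the same label, or
- multiply along an edge $uv$, which creates a one-term atom $(v,\tau)$ from a complete atom $(u,\tau-1)$.

Coefficients are available at no cost, and the program may depend arbitrarily on $G$. It performs **$t$ iterations** if it completes every label of level $t$.

### 2.1 Discussion of the model

Recurrence programs extend the canonical partial results of [5] to many iterations. They include every term-by-term schedule of the power, Jacobi, Richardson and Chebyshev iterations, since further local terms only add dependencies. They also include the matrix powers kernel with redundant computation [8]. They do not include programs that precompute powers of the matrix or exploit cancellation.

Our algorithms contradict neither (1) nor Theorem 11. They split numbers into bits, and they compute different iterates that converge equally fast. They do not speed up a single full-precision product.

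The iteration counts in Corollary 6 are optimal for algorithms that access the matrix only through products with vectors, in sufficiently large dimension [9]. We do not claim optimality among all I/O algorithms. Nor do we obtain the faster convergence of conjugate gradients on clustered spectra.

## 3 Algorithms

### 3.1 Multiplying by a Coarse Vector

Fix $p\in\{1,2\}$. Let column $j$ of $A$ have $k_j$ nonzeros, and give it the weight $\omega_j=1+k_j/k$. Then $\sum_j\omega_j\le2N$. Let $h_j$ be the largest power of two that is at most $\omega_j^{1/p}$, so that

$$1\le h_j\le 2N/k,\qquad \sum_j h_j^p\le2N.$$

A **grid vector** is a vector $q$ with $q_j\in h_j\mathbb Z$ for all $j$. Long columns have a wider spacing because their coordinates are copied more often.

**Lemma 1.** *Given the nonzeros of $A$ as a list in any order, we can build a layout in $O((1+kN/B)\log N)$ I/Os with the following property. For every grid vector $q$ with $O(w)$-bit coordinates, $Aq$ can be computed exactly in*

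$$O\left(\mathrm{scan}\cdot\log\left(2+\frac{\|q\|_p}{N^{1/p}}\right)\right)\ \text{I/Os}.$$

*Proof.* Number the rows from 0, and order the nonzeros $(i,j)$ by the pair $(i\bmod k,\ j)$. Now perform one round for each bit of $\lfloor i/k\rfloor$, least significant first. A round stably moves the nonzeros with bit 0 in front of those with bit 1. After $O(\log(2N/k))$ rounds the order is by $(\lfloor i/k\rfloor,\ i\bmod k,\ j)$, which is row-major order.

The layout is one bit string with three parts.

1. For each residue modulo $k$ and each column, it gives in unary the number of nonzeros of that column in rows with that residue. This takes at most $2kN$ bits.
2. For each round, it gives the bits that the round examines, in the order in which it meets them.
3. In row-major order, it gives the row lengths in unary and the numbers $a_{ij}h_j$. Each number takes $\beta+O(\log(2N/k))$ bits.

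We also store the $h_j$. Binary merge sort and a direct execution of the rounds produce all of this within the stated bound.

To multiply, put $m_j=q_j/h_j$ and $r=\|q\|_p/N^{1/p}$. Encode $m_j$ by a sign and Elias's prefix code [10] for $|m_j|+1$. This takes $\ell_j\le2+2\log(1+|m_j|)$ bits. By Hölder's inequality,

$$\sum_j\omega_j|m_j|\le2\sum_j\omega_j^{1-1/p}|q_j|\le2(2N)^{1-1/p}\|q\|_p\le4Nr.$$

Concavity of the logarithm then gives $\sum_j\omega_j\log(1+|m_j|)\le2N\log(1+2r)$. Hence

$$\sum_j(k+k_j)\ell_j=k\sum_j\omega_j\ell_j=O(kN\log(2+r)).\tag{2}$$

Read the encoded vector $k$ times, once for each residue, and write each codeword as often as part 1 prescribes. Pass the resulting stream through the rounds. A round reads the stream together with its bits from part 2 and appends each codeword to one of two buffers. The two buffers, read in succession, form the next stream. Finally, read the last stream together with part 3 and output the sums $\sum_j(a_{ij}h_j)m_j$.

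By (2), the first stage and each round touch $O(kN\log(2+r))$ bits. The layout is read once from left to right. So the number of bits touched is within a constant factor of $Bw$ times the claimed bound.

It remains to account for partly used blocks. If the encoded vector is shorter than a block, it stays in memory during its $k$ readings. If the stream is shorter than a block, the rounds alternate between two pairs of buffers that stay in memory. Otherwise the $O(1)$ extra I/Os of a pass are dominated by the length of that pass. Only $O(1)$ blocks are needed at any time. ∎

**Lemma 2.** *Given a vector $d$, we can compute a vector $q=\mathrm{round}(d)$ and the exact product $Aq$ in $O(\mathrm{scan})$ I/Os, where $\|d-q\|_p\le\|d\|_p/8$. Each $q_j$ arises from $d_j$ by clearing some low-order bits of its absolute value.*

*Proof.* We may assume $d\ne0$. Let $\rho$ be the largest power of two that is at most $\|d\|_p/(8(2N)^{1/p})$. Truncate $d_j$ toward zero to a multiple of $\rho h_j$. The error has norm at most $\rho(2N)^{1/p}\le\|d\|_p/8$. Moreover, $q/\rho$ is a grid vector of norm at most $\|d\|_p/\rho\le32N^{1/p}$, so Lemma 1 applies. ∎

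From now on we assume that the required layouts have been built.

### 3.2 PageRank

The first application is a rounded version of the residual push method [4]. It uses $p=1$.

**Theorem 3.** *Let $A$ be square with absolute column sums at most $1-\gamma$, and let $\|b\|_1\le\gamma$. The solution $x^*$ of $x=b+Ax$ can be approximated within $\ell_1$-distance $\varepsilon$ in $O(\mathrm{scan}\cdot\gamma^{-1}\log(1/\varepsilon))$ I/Os.*

*Proof.* Choose $P=O(w)$ with $3N2^{-P}\le\varepsilon\gamma$. We maintain $x$ and the exact residual $r=b+Ax-x$, starting from $x=0$. While $\|r\|_1>\varepsilon\gamma$, truncate $r$ toward zero to multiples of $2^{-P}$ and apply Lemma 2 to obtain $q$. Then replace $x$ by $x+q$ and $r$ by $r-q+Aq$.

We have $\|q\|_1\ge\frac78\cdot\frac23\|r\|_1\ge\frac12\|r\|_1$. Each $q_j$ lies between 0 and $r_j$, so

$$\|r-q+Aq\|_1\le\|r\|_1-\|q\|_1+(1-\gamma)\|q\|_1\le(1-\gamma/2)\|r\|_1.$$

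The loop therefore ends after $O(\gamma^{-1}\log(1/\varepsilon))$ steps. At all times $\|x-x^*\|_1\le\|r\|_1/\gamma$, which gives the error bound. It also shows that $x$ stays bounded. Since $x$ consists of multiples of $2^{-P}$, all numbers fit in $O(1)$ words. ∎

### 3.3 Linear Systems and Convex Problems

In the rest of Section 3 we use $p=2$. Consider the function

$$f(x)=\varphi(Ax)+\tfrac12x^{\mathsf T}Hx+\psi(x).$$

Here $A$ and $H$ are matrices as in Section 2 of norm at most 1, and $H$ is symmetric positive semidefinite. Each of $\varphi$ and $\psi$ is a sum of convex functions, one per coordinate, with 1-Lipschitz derivatives. We assume that each derivative is described by $O(1)$ words and can be evaluated to $O(w)$ bits in $O(1)$ words of space.

Let $f$ be $(1/\kappa)$-strongly convex for a given $\kappa\ge1$, with minimum $f^*$ at $x^*$. Let $\mu$ be the largest power of 4 that is at most $1/\kappa$. Put

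$$\theta=\sqrt\mu/16,\qquad u(x)=\nabla\varphi(Ax),\qquad r(x)=Hx+\nabla\psi(x).$$

Then $\nabla f=A^{\mathsf T}u+r$, and $\nabla f$ is 4-Lipschitz.

The algorithm is a form of Nesterov's method [20]. Its **state** consists of five vectors $x,v,z,s,e$, which are initially zero. A **legal step** produces a new state as follows.

1. Set $y=(1-\theta)x+\theta v$ and $\bar s=u(y)+(1-\theta)e$.
2. Choose any $s'$ with $\|s'-\bar s\|\le\|s-\bar s\|/8$, and set $e'=\bar s-s'$.
3. Set $z'=(1-\theta)z+\theta y-\frac\theta\mu\left(A^{\mathsf T}s'+r(y)\right)$.
4. Choose any $v'$ with $\|v'-z'\|\le\|v-z'\|/8$.
5. Set $x'=(1-\theta)x+\theta v'$.

We take $s'=s+\mathrm{round}(\bar s-s)$, using Lemma 2 for $A^{\mathsf T}$. We take $v'=v+\mathrm{round}(z'-v)$, using Lemma 2 for the matrix obtained by stacking $A$ on $H$. This keeps $A^{\mathsf T}s$, $Av$ and $Hv$ up to date. The products of $A$ and $H$ with $x$ and $y$ follow by linearity. Thus a step costs $O(\mathrm{scan})$ I/Os.

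Tyurin and Richtárik [22] consider these updates of $y$, $v$ and $x$, but replace them by another mechanism for their multi-worker analysis. The carry $e$, and the corrected iterate $\zeta$ below, are the usual devices of error feedback [12, 21].

Define $\zeta=z-\frac\theta\mu A^{\mathsf T}e$ and

$$V=f(x)-f^*+\tfrac\mu2\|\zeta-x^*\|^2,\qquad J=\sqrt\mu\,\|v-\zeta\|,\qquad E=\|e\|,\qquad F=\|u(x)-s\|.$$

The potential of a state is $\Phi=V+J^2+4E^2+F^2$.

**Lemma 4.** *Every legal step, from any state, satisfies $\Phi'\le(1-\theta)\Phi$.*

*Proof.* Put $g=\nabla f(y)$, $D=\sqrt\mu\,\|v'-v\|$ and $R=\|u(x)-u(y)\|$. Since $s'+e'=u(y)+(1-\theta)e$, step 3 gives $\zeta'=(1-\theta)\zeta+\theta y-\frac\theta\mu g$. Equivalently,

$$\theta g=\mu(1-\theta)(\zeta-\zeta')+\mu\theta(y-\zeta').\tag{3}$$

As $x'-y=\theta(v'-v)$, smoothness gives $f(x')\le f(y)+\langle g,x'-y\rangle+D^2/128$. We split

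$$x'-y=(1-\theta)(x-y)+\theta(x^*-y)+\theta(v'-x^*).$$

For the first part we apply to $\varphi$ the standard inequality for convex functions with 1-Lipschitz gradient [20, Theorem 2.1.5], and use convexity of the other terms of $f$. For the second part we use strong convexity. This gives

$$f(y)+\langle g,x-y\rangle\le f(x)-\tfrac12R^2,\qquad f(y)+\langle g,x^*-y\rangle\le f^*-\tfrac\mu2\|y-x^*\|^2.$$

For the third part we use (3) and the identity

$$2\langle a-b,c-d\rangle=\|a-d\|^2+\|b-c\|^2-\|a-c\|^2-\|b-d\|^2.$$

After dropping the nonpositive term $-\theta\|y-v'\|^2$, we obtain

$$\theta\langle g,v'-x^*\rangle\le\tfrac\mu2\Big[(1-\theta)\|\zeta-x^*\|^2+\theta\|y-x^*\|^2-\|\zeta'-x^*\|^2+\|\zeta'-v'\|^2-(1-\theta)\|\zeta-v'\|^2\Big].$$

Now combine these bounds, using $\mu\|\zeta-v'\|^2\ge D^2/2-J^2$ and $1-\theta\ge15/16$. The result is

$$V'\le(1-\theta)V-\tfrac25R^2-\tfrac15D^2+\tfrac12J^2+\tfrac12J'^2.\tag{4}$$

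Next we bound the three error terms. Step 2 gives

$$E'\le(R+F+E)/8.$$

Step 4 implies $\|v'-z'\|\le\|v'-v\|/7$. Also $\|z'-\zeta'\|\le\theta E'/\mu$, so

$$J'\le D/7+E'/16.$$

Finally, $u(x')-s'=(u(x')-u(y))+e'-(1-\theta)e$, so

$$F'\le D/16+E+E'.$$

Squaring these inequalities yields

$$\tfrac32J'^2+4E'^2+F'^2\le\tfrac15D^2+3E^2+8E'^2\le\tfrac15D^2+3E^2+\tfrac38(R^2+F^2+E^2).$$

Together with (4), this gives $\Phi'\le(1-\theta)V+\frac12J^2+\frac{27}8E^2+\frac38F^2\le(1-\theta)\Phi$. ∎

Let $\Delta=f(0)-f^*+\|\nabla\varphi(0)\|^2$. By strong convexity, the initial potential is at most $2\Delta$. Lemma 12 shows that, if $\Delta$ and $1/\Delta$ are moderate, fixed-point arithmetic adds at most $\varepsilon\Delta/2$ to the potential. Taking $\lceil\theta^{-1}\ln(4/\varepsilon)\rceil$ steps therefore proves the following.

**Theorem 5.** *Let $f$ and $\kappa$ be as above, and let $\Delta$ and $1/\Delta$ be moderate. A deterministic algorithm finds $x$ with $f(x)-f^*\le\varepsilon\Delta$ in $O(\mathrm{scan}\cdot\sqrt\kappa\log(1/\varepsilon))$ I/Os.*

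**Corollary 6.** *Let $\kappa$ be given, and let $b$ be scaled so that $\frac12\le\|b\|\le1$.*

*(i) Let $H$ be symmetric with eigenvalues in $[1/\kappa,1]$. In $O(\mathrm{scan}\cdot\sqrt\kappa\log(1/\varepsilon))$ I/Os we can find $x$ with $\|x-H^{-1}b\|_H\le\varepsilon\|H^{-1}b\|_H$, where $\|y\|_H^2=y^{\mathsf T}Hy$.*

*(ii) Let $A$ have full column rank and singular values in $[1/\kappa,1]$, and let $x^*$ minimize $\|Ax-b\|$. In $O(\mathrm{scan}\cdot\kappa\log(1/\varepsilon))$ I/Os we can find $x$ with $\|A(x-x^*)\|\le\varepsilon\|b\|$.*

*Proof.* For (i), take $f(x)=\frac12x^{\mathsf T}Hx-b^{\mathsf T}x$. Then $f(x)-f^*=\frac12\|x-x^*\|_H^2$ and $\Delta=\frac12\|x^*\|_H^2\in[1/8,\kappa/2]$.

For (ii), take $f(x)=\frac12\|Ax-b\|^2$, which is $\kappa^{-2}$-strongly convex. Then $f(x)-f^*=\frac12\|A(x-x^*)\|^2$ and $\|b\|^2\le\Delta\le\frac32\|b\|^2$.

In both cases apply Theorem 5 with accuracy $\varepsilon^2/3$. ∎

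### 3.4 The Largest Eigenvalue

Let $A$ be a symmetric $N\times N$ matrix with $\|A\|\le1$. For a shift $\sigma\in[-1,1]$ with $O(w)$ bits, put $H=(\sigma I-A)/4$. Then $\|H\|\le1/2$. A vector $v$ with $v^{\mathsf T}Hv<0$ certifies that $A$ has an eigenvalue above $\sigma$.

Momentum is known to find such directions at an accelerated rate [15]. We use an iteration with momentum that lives entirely on the grid.

The **test** has a parameter $0<\alpha\le1/2$. For a sufficiently large constant $C$, let

$$K=\lceil\sqrt{512/\alpha}\,\rceil,\qquad T=\lceil C\alpha^{-1}\log(N/\alpha)\rceil,\qquad Z^*=384N(K^2+T).$$

Start with $x_0=0$. Let the coordinates of $v_0$ be $\pm Kh_j$, with independent uniform signs. For $t=0,\dots,T-1$, proceed as follows.

1. If $v_t^{\mathsf T}Hv_t<0$, return $v_t$.
2. Let $g_t=H(x_t+v_t)$. If $\sum_{s\le t}\|g_s\|^2>Z^*$, give up.
3. Round each coordinate of $-g_t$ independently and without bias to one of the two adjacent multiples of $h_j$. Call the result $q_t$.
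4. Set $v_{t+1}=v_t+q_t$ and $x_{t+1}=x_t+v_{t+1}$.

**Lemma 7.** *The test always uses $O(\mathrm{scan}\cdot T)$ I/Os, provided that $1/\alpha$ is moderate. If $H$ has an eigenvalue at most $-\alpha^2$, the test returns a vector with probability at least $1/16$.*

*Proof.* We maintain $Hx_t$ and $Hv_t$ exactly, using one product $Aq_t$ per step. We have $\|q_t\|\le\|g_t\|+\sqrt{2N}$ and $Z^*=O(NT)$. So Lemma 1 and the cutoff in step 2 give the I/O bound. The cutoff also keeps all numbers within $O(1)$ words.

To bound the probability, we analyze the process that runs for all $T$ steps without stopping. Fix an orthonormal eigenbasis of $H$. For an eigenvector $\xi$ with eigenvalue $\lambda$, write $x,v,g,n$ for the components along $\xi$ of $x_t$, $v_t$, $g_t$ and the rounding error $q_t+g_t$. Then

$$g=\lambda(x+v),\qquad v'=v-g+n,\qquad x'=x+v'.$$

Put $d=\sum_j\xi_j^2h_j^2\ge1$. Given the past, $n$ has mean zero and variance at most $d$. Initially $\mathbb E\,v^2=K^2d$. The values $d$ sum to at most $2N$ over the basis.

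*Nonnegative eigenvalues.* Expanding the squares gives, conditionally on the past,

$$\mathbb E[v'^2+\lambda x'^2]=v^2+\lambda x^2-\lambda v^2-(1-\lambda)g^2+(1+\lambda)\mathbb E\,n^2.$$

For $0\le\lambda\le1/2$, summing over time yields

$$\sum_{t<T}\mathbb E[g^2+8\lambda v^2]\le12d(K^2+T).\tag{5}$$

*Negative eigenvalues.* Let $\lambda=-\nu$ and $c=\sqrt{\nu/(1+\nu)}\le1/\sqrt3$. In the coordinates $y=v+cx$ and $m=v-cx$, the recurrence becomes

$$y'=\frac{y}{1-c}+(1+c)n,\qquad m'=\frac{m}{1+c}+(1-c)n.\tag{6}$$

Thus $\mathbb E\,m'^2\le\mathbb E\,m^2/(1+c)+d$, and so $\frac c{1+c}\sum_{t<T}\mathbb E\,m^2\le d(K^2+T)$. Since $\nu=c^2/(1-c^2)\le2c/(1+c)$, we get

$$\sum_{t<T}\mathbb E[3\nu m^2]\le6d(K^2+T).\tag{7}$$

Moreover, $g=-(\nu+\nu/c)v+(\nu/c)m$. Here $(\nu/c)^2\le\frac32\nu$ and $\nu+\nu/c\le2\sqrt\nu$, so

$$g^2\le8\nu v^2+3\nu m^2.\tag{8}$$

*The cutoff is rarely reached.* With sums taken over the eigenbasis, define

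$$Z_t=\sum_{\lambda\ge0}(g^2+8\lambda v^2)+\sum_{\lambda<0}3\nu m^2.$$

By (5), (7) and Markov's inequality, $\sum_{t<T}Z_t\le Z^*$ with probability at least $15/16$.

At any time with $v_t^{\mathsf T}Hv_t\ge0$, we have $\sum_{\lambda<0}\nu v^2\le\sum_{\lambda\ge0}\lambda v^2\le Z_t/8$. Together with (8) and $y=2v-m$, this implies

$$\|g_t\|^2\le Z_t,\qquad \nu y^2\le2Z_t\ \text{ for every negative eigenvalue.}\tag{9}$$

So the test does not give up in step 2 if $\sum_{t<T}Z_t\le Z^*$.

*A certificate appears.* Take an eigenvector with $\nu\ge\alpha^2$, so that $c\ge\alpha/2$. By (6),

$$(1-c)^ty_t=y_0+\sum_{s<t}(1-c)^{s+1}(1+c)n_s.$$

The sum has mean zero and variance at most $d/c\le2d/\alpha$. By Chebyshev's inequality, its absolute value at time $T-1$ exceeds $K\sqrt d/4$ with probability at most $1/16$.

The initial value $y_0$ is a weighted sum of independent signs. Its second moment is $K^2d$ and its fourth moment is at most $3K^4d^2$. By the Paley–Zygmund inequality, $|y_0|\ge K\sqrt d/2$ with probability at least $3/16$.

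Hence, with probability at least $1/16$, we have both $\sum_{t<T}Z_t\le Z^*$ and $|y_{T-1}|\ge e^{\alpha(T-1)/2}$. If the test returned nothing in this event, (9) would give $\alpha^2e^{\alpha(T-1)}\le2Z^*$. This is false when $C$ is large enough. ∎

**Theorem 8.** *Let $A$ be symmetric with $\|A\|\le1$ and largest eigenvalue $\lambda_{\max}$. A randomized algorithm uses $O(\mathrm{scan}\cdot\varepsilon^{-1/2}\log(N/\varepsilon))$ I/Os and, with probability at least $2/3$, returns $v\ne0$ with $v^{\mathsf T}Av\ge(\lambda_{\max}-\varepsilon)\|v\|^2$.*

*Proof.* Let $\delta_i=2(3/4)^i$, and let $I$ be the first index with $\delta_I\le\varepsilon$. Before round $i$ we hold a number $L$ and a vector with Rayleigh quotient at least $L$. We aim to maintain $\lambda_{\max}\le L+\delta_i$. Initially $L=-1$, and any nonzero vector will do.

In round $i<I$, run the test $16(I-i+1)$ times with $\sigma=L+\delta_i/4$ and $\alpha=\sqrt{\delta_i/8}$. If some run returns a vector, keep it and set $L=\sigma$. The intervals $[L,L+\delta_i]$ are nested, so $\sigma$ stays in $[-1,1]$.

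The invariant can fail only if $\lambda_{\max}>L+3\delta_i/4$ and every run fails. In that case $H$ has an eigenvalue below $-\alpha^2$, so by Lemma 7 the probability is at most $e^{-(I-i+1)}$. These probabilities sum to less than $1/3$.

The number of scans is $O\big(\sum_{i<I}(I-i+1)\,\delta_i^{-1/2}\log(N/\varepsilon)\big)=O(\varepsilon^{-1/2}\log(N/\varepsilon))$. ∎

## 4 A Lower Bound

In this section $N$ is large, $100\log N\le k\le N^{1/10}$ and $2B\le M\le N^{1/10}$. The graph $G$ contains each edge independently with probability $k/N$. Put $n_0=\lceil N/100\rceil$. By Lemma 13, the following hold with probability $1-o(1)$.

- **(G1)** Every degree lies between $k/2$ and $2k$.
- **(G2)** Any two sets of $n_0$ vertices, not necessarily disjoint, are joined by an edge.
- **(G3)** Every set of $s\le N^{1/4}$ vertices spans at most $2s$ edges.

Fix such a graph and a recurrence program for it. We replace by a blank every atom that is neither complete nor later used, through copies and additions, in a complete atom. This changes neither the I/Os nor the result.

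The proof combines the phases of Hong and Kung [14] with the counting of traces from [5]. The new difficulty is recomputation. One value may be assembled in many places, and naming its vertex at each of them could cost as much as describing the graph. We show that there are few such places.

### 4.1 Phases

A **phase** is a stretch of the program with at most $\lfloor M/B\rfloor$ I/Os. Its **ports** are the memory cells at its start, the memory cells at its end, and the positions in the blocks that it transfers. There are at most $3M$ ports.

A label is **active** in the phase if an atom with that label is in memory during the phase. It is **inner** if it is active and no port carries it.

**Lemma 9.** *In a phase, each level has at most $4M$ active labels. The multiplications between two consecutive levels use at most $32M$ distinct ordered pairs of vertices.*

*Proof.* No label of level 0 is inner. Suppose that $(v,\tau)$ is inner. Its atoms neither enter nor leave the phase, so a complete atom with this label is assembled entirely within the phase. Hence $(u,\tau-1)$ is active for every neighbor $u$ of $v$.

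Suppose now that level $\tau$ has $M$ inner labels. Let $U$ be their set of vertices, and let $U'$ be the set of all neighbors of $U$. By (G1), the set $U\cup U'$ spans at least $Mk/4$ edges and has at most $M(2k+1)\le N^{1/4}$ vertices. By (G3), $|U'|\ge M(k/8-1)\ge4M$. Ports carry at most $3M$ labels, so level $\tau-1$ also has $M$ inner labels. Repeating this down to level 0 gives a contradiction.

So each level has at most $4M$ active labels. Two consecutive levels involve at most $8M$ vertices, which span at most $16M$ edges by (G3). ∎

### 4.2 Windows and Their Traces

For $\tau\ge1$, let $T_\tau$ be the first moment at which $n_0$ labels of level $\tau$ have been completed. Completing a label requires the labels of all its neighbors at the previous level. So by (G2), fewer than $n_0$ labels of level $\tau$ remain uncompleted at time $T_{\tau+1}$. In particular, the moments $T_\tau$ increase.

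For $2\le\tau\le t-2$, **window $\tau$** is the part of the program after $T_{\tau-1}$ and up to $T_{\tau+2}$.

**Lemma 10.** *There is a decoder, depending only on $N$, $M$ and $B$, that maps bit strings to sets of vertex pairs and has the following property. If a window contains $\ell\le kN$ I/Os, then some string of length $O(\ell(B\log M+\log N)+N\log N)$ decodes to a set of at least $kN/8$ pairs, all of which are edges of $G$.*

*Proof.* Cut window $\tau$ into $p\le1+2\ell B/M$ phases. A **node** is a phase together with one of its active labels of level $\tau$ or $\tau+1$. By Lemma 9, we can number the nodes of each phase from 1 to at most $8M$. The string first records three things.

1. For each I/O, it records whether this is a read or a write. For a read, it records which I/O of the window last wrote that block, if any.
2. For each port, it records the node whose label the port carries, if any.
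3. For each phase, it records the pairs of nodes joined by a multiplication.

Items 1 and 2 show when an atom passes from one node to another, either through the disk or by staying in memory. Call the connected components of this relation **classes**. All nodes of a class have the same label. If a multiplication in the window contributes to a later atom of the window through copies and additions, then its result and that atom belong to the same class.

Call a class of level $\tau$ **large** if it receives, within the window, multiplications from at least $k/4$ different vertices. By Lemma 9 for levels $\tau-1$ and $\tau$, at most $128Mp/k$ classes are large. The string ends with a fourth item.

4. It names the vertex of each large class. For each $v$, it also names the class of the first complete atom $(v,\tau+1)$, if that atom is created in the window.

The decoder outputs a pair of vertices whenever a recorded multiplication joins two named classes. Every such pair is an edge.

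Item 1 takes $O(\ell\log N)$ bits, items 2 and 3 take $O(Mp\log M)$ bits, and item 4 takes $O((N+Mp/k)\log N)$ bits. Since $k\ge\log N$ and $Mp\le M+2\ell B$, the length is as claimed.

It remains to count the decoded edges. Call a vertex *early* if its label of level $\tau-1$ is completed by time $T_{\tau-1}$. There are $n_0$ early vertices. Call a vertex *bad* if it has more than $k/4$ early neighbors. By (G1), at most $8n_0$ vertices are bad. Call a vertex *late* if its label of level $\tau+1$ is not completed by time $T_{\tau+2}$. Fewer than $n_0$ vertices are late.

Consider adjacent vertices $u$ and $v$, where $u$ is not bad and $v$ is not late. The first complete atom $(v,\tau+1)$ uses a multiplication from some complete atom $(u,\tau)$. That atom in turn uses multiplications from at least $k/4$ neighbors of $u$ that are not early. These take place after $T_{\tau-1}$, so all the operations just mentioned lie in the window. The class of this atom $(u,\tau)$ is therefore large, and the decoder outputs $uv$.

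There are at least $kN/2-9n_0\cdot2k\ge kN/4$ such ordered pairs. They give at least $kN/8$ edges. ∎

**Theorem 11.** *Let $100\log N\le k\le N^{1/10}$ and $2B\le M\le N^{1/10}$. Let $G$ be a random graph on $N$ vertices with edge probability $k/N$. With probability $1-o(1)$, every recurrence program that performs $t\ge4$ iterations on $G$ uses*

$$\Omega\left(t\cdot\min\left\{kN,\ \frac{kN}{B}\log_MN\right\}\right)\ \text{I/Os}.$$

*Proof.* A fixed set of at least $kN/8$ pairs lies in $G$ with probability at most $(k/N)^{kN/8}\le N^{-9kN/80}$. There are at most $2N^{kN/10}$ strings of length at most $\frac1{10}kN\log N$. So with probability $1-o(1)$, none of them decodes to such a subset of $G$.

By Lemma 10, a window with $\ell$ I/Os then satisfies either $\ell>kN$ or $\ell(B\log M+\log N)=\Omega(kN\log N)$. In both cases $\ell=\Omega(\min\{kN,(kN/B)\log_MN\})$. The windows $\tau=2,5,8,\dots$ are disjoint, and there are $\lfloor(t-1)/3\rfloor$ of them. ∎

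For $M\ge B^2$, this matches the cost of running the algorithm of [5] once per iteration. For example, take $w=\Theta(\log N)$, $B=\log N$ and $k=M=\log^2N$. Recurrence programs then pay $\Theta((kN/B)\log N/\log\log N)$ I/Os per iteration, while the algorithms of Section 3 pay $O(kN/B)$.

## A Technical Lemmas

**Lemma 12.** *Under the hypotheses of Theorem 5, the iteration of Section 3.3 can be run on numbers of $O(1)$ words, at $O(\mathrm{scan})$ I/Os per step, so that $\Phi\le2\Delta(1-\theta)^t+\varepsilon\Delta/2$ after $t$ steps.*

*Proof.* Store the state as multiples of $2^{-P}$. By Lemma 2, the increments of $v$ and $s$ are such multiples too. So we can maintain $Av$, $Hv$ and $A^{\mathsf T}s$ exactly. Call a quantity *negligible* if it is at most $2^{O(w)-P}$, where the hidden constant depends on neither $P$ nor $t$.

We maintain an approximation $X$ of $Ax$ by truncating $(1-\theta)X+\theta Av'$. Then

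$$\|X'-Ax'\|\le(1-\theta)\|X-Ax\|+2\sqrt N\,2^{-P}.$$

So this error is at most $2\sqrt N\,2^{-P}/\theta$ at all times, which is negligible. We treat $Hx$ in the same way.

Compare a computed step with an exact step from the same stored state. The two values of $\bar s$ differ negligibly. The computed $s'$ therefore satisfies the condition of step 2 up to a negligible term. Moving it a negligible distance toward the exact $\bar s$ satisfies the condition exactly, and we continue the exact step with this choice.

Since $\theta/\mu\le 2^{O(w)}$, the two values of $z'$ then differ negligibly. The same argument applies to $v'$. Hence the computed state is at negligible distance from the result of a legal step.

Assume inductively that the current potential is at most $3\Delta$. By Lemma 4, so is the potential after the legal step. We have $\|x^*\|^2\le2\Delta/\mu$ and $\|u(0)\|^2\le\Delta$. It follows that, within distance 1 of any state of potential at most $3\Delta$, the five state vectors, $u(x)$ and $\nabla f(x)$ all have norm $2^{O(w)}$. So all stored numbers have $O(w)$ integer bits, and $\Phi$ has Lipschitz constant $2^{O(w)}$ there.

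The computed step thus satisfies $\Phi'\le(1-\theta)\Phi+\eta$ for a negligible $\eta$. Choose $P=O(w)$ so that $\eta\le\theta\varepsilon\Delta/2$. The claimed bound follows by induction, and it keeps $\Phi$ below $3\Delta$. ∎

**Lemma 13.** *For $100\log N\le k\le N^{1/10}$, a random graph with edge probability $k/N$ satisfies (G1)–(G3) with probability $1-o(1)$.*

*Proof.* By Chernoff's bounds, a given vertex violates (G1) with probability at most $2e^{-k/10}=o(1/N)$.

Two sets of $n_0$ vertices determine at least $\binom{n_0}2$ pairs. So (G2) fails with probability at most $4^N\exp\left(-\frac kN\binom{n_0}2\right)=o(1)$.

Finally, (G3) fails with probability at most

$$\sum_{1\le s\le N^{1/4}}\left(\frac{eN}s\right)^s\left(\frac{es}{4}\cdot\frac kN\right)^{2s}=\sum_{1\le s\le N^{1/4}}\left(\frac{e^3sk^2}{16N}\right)^s.$$

This is $o(1)$ because $sk^2\le N^{9/20}$. ∎
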